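# How many bands does the two-rate production-inventory model need? A sharp rate and a hardness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-capacity production-inventory model with two production rates, switching costs and compound Poisson demand. Azcue, Frostig and Muler proposed to look for its optimal strategy by adding one band at a time, and we determine what such a search can achieve. Strategies with $N$ bands come within $C/N^2$ of the optimal discounted cost, and $C$ does not depend on the demand distribution if the shortage penalty is affine. We then fix one explicit choice of rates, capacity and affine costs, and vary only the demand density. For this choice, the worst-case loss of the best $N$-band strategy has order exactly $N^{-2}$. Moreover, among piecewise polynomial densities of unrestricted degree, $O(d^3)$ pieces can force more than $2^{d-2}$ bands, and it is PSPACE-hard to decide whether to switch at a given inventory level. For the same inputs, computing the optimal cost within $2^{-n}$ is PSPACE-hard and can be done in polynomial space.

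## 1 Introduction

A machine with a fast and a slow production rate fills a finite store, which is depleted by compound Poisson demand. Holding stock, losing sales and changing the rate are all costly. The traditional rule uses two levels: speed up below the lower one and slow down above the upper one. Doshi, Van der Duyn Schouten and Talman [7] found the average cost of this rule. Barron, Perry and Stadje [4] found its discounted cost for more general arrivals. For the related M/M/1 queue, Lu and Serfozo [10] gave conditions under which such hysteretic rules are optimal.

Azcue, Frostig and Muler [2] optimized over all strategies. They showed that the two-level rule can fail, and gave an example in which the optimal non-action zone has two components, or *bands*. Their method is to optimize over strategies with one band, then two, and so on, until a verification theorem applies. This leaves open how much is lost by stopping at $N$ bands, how long the search can last, and whether another method could do better. We know of no published answer for this model. In the analogous dividend problem, Albrecher and Garcia Flores [1] computed an example with four bands.

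On the computational side, Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [9] proved #P-hardness of finite-horizon single-item inventory control, with data that vary from period to period. Papadimitriou and Tsitsiklis [12] proved EXPTIME-completeness for the control of queueing networks. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [3] did so for Markov decision processes with a binary horizon. In these results a sequence of periods, a network or a transition graph is part of the input and encodes the hard instance.

We prove that $N$ bands lose at most $C/N^2$ under the general assumptions of [2] (Theorem 6). Our lower bounds concern a single stationary model, with costs of the same affine form as in the examples of [2]. Only the demand density varies. For this model:

- the order $N^{-2}$ is attained by densities with values in $[0.2,0.8]$ on $[0,2]$ (Theorem 12);
- a piecewise polynomial density with $O(d^3)$ pieces can require more than $2^{d-2}$ bands (Theorem 13);
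- the switching zone can reproduce the truth table of any quantified Boolean formula, and computing the optimal cost to high precision is PSPACE-complete (Theorem 15).

So, unless P = PSPACE, no refinement of the formulas in [2] solves this model in polynomial time for all piecewise polynomial densities. The density in Theorem 12 depends on $N$. In Theorems 13 and 15 the degree of the pieces grows with the instance, and the cost differences are exponentially small.

Section 2 fixes the notation. Sections 3 and 4 give uniform regularity estimates, the polynomial-space algorithm and a formula for the loss of a strategy. The upper bound for $N$ bands is proved in Section 5. In Section 6 we design demand densities that produce prescribed value functions, and Section 7 derives the three lower bounds.

## 2 Model

We use the model of [2], translated so that the lowest inventory level is $0$. The level $X_t\in[0,b]$ rises at rate $\sigma_i$ in phase $i\in\{1,2\}$, where $\sigma_1>\sigma_2>0$. Demands arrive at Poisson rate $\lambda$ and have i.i.d. positive sizes with distribution $F$ and finite mean $\mu$. A demand $Y$ takes the level from $x$ to $(x-Y)^+$.

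The controller may switch between phases 1 and 2 at any time. At level $b$ the machine must enter the idle phase 0. At the next demand it restarts in the phase that the controller selects.

Costs are discounted at rate $q>0$ and are of three kinds.

- **Holding and production.** The cost rate is $h_i(x)\ge0$ in phase $i$. The functions $h_1,h_2$ are bounded, and Lipschitz between finitely many discontinuities.
- **Shortage.** Losing an amount $y>0$ costs $p(y)$, where $p$ is non-negative and non-decreasing and $\mathbb E\,p(Y)<\infty$.
- **Switching.** A change from phase $i$ to phase $j$ costs $K_{ij}\ge0$. We assume $K_{12}+K_{21}>0$, and $K_{0i}\le K_{0j}+K_{ji}$ for $\{i,j\}=\{1,2\}$.

We call all the data other than $F$ the *plant*. The optimal costs are $V_1(x)$, $V_2(x)$ and $V_0(b)$. The optimal switching zones are $A_{ij}^*=\{V_i=V_j+K_{ij}\}$.

A *band strategy* is a triple $\mathcal A=(A_{12},A_{21},C_1)$ of relatively closed subsets of $[0,b)$, with $A_{21}\subset C_1$ and $A_{12}\cap C_1=\emptyset$. It switches from $i$ to $j$ on $A_{ij}$, and it restarts in phase 1 exactly on $C_1$. Its *bands* are the components of $[0,b)\setminus(A_{12}\cup A_{21})$. We write $V_i^{\mathcal A}$ for its costs.

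All our lower bounds use the following *test plant*:
$$
\begin{gathered}
b=\lambda=q=1,\qquad \sigma_1=2,\qquad\sigma_2=1,\qquad p(y)=100+y,\\
h_1(x)=h_2(x)=2+49x,\qquad h_0(1)=49,\qquad K_{12}=1,\quad\text{all other }K_{ij}=0 .
\end{gathered}\tag{1}
$$

**Remark.** The zero switching costs are only a normalization. Taking $K_{01}=K_{02}=2$ and $h_0(1)=47$ changes no expected cost. Now add $c_i-c_j$ to $K_{ij}$ and $c_i$ to $h_i$, with $(c_0,c_1,c_2)=(0,\frac12,1)$. This adds $c_i$ to the cost of every strategy started in phase $i$, and makes all six switching costs positive.

In computational statements, a *piecewise polynomial density* has compact support. It is given by listing its rational breakpoints and all its rational coefficients in binary.

## 3 Basic Properties

The expected shortage cost accrues at the non-increasing rate
$$g(x)=\lambda\int_{y>x}p(y-x)\,dF(y)\in[0,\lambda\mathbb E\,p(Y)].$$
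If $p(y)=p_0+p_1y$, then $|g-\lambda p_1\mu|\le\lambda(p_0+p_1b)$. In that case, in Sections 3–5 only, we subtract $\lambda p_1\mu$ from $g$. This lowers the cost of every strategy by $\lambda p_1\mu/q$.

In these three sections, $C$ denotes constants that depend only on the plant and on a bound for $|g|$. For affine $p$ they are therefore independent of $F$.

For a bounded pair $u=(u_1,u_2)$, put $\bar u=\min_j(K_{0j}+u_j)$ and
$$
\begin{aligned}
\mathcal I_iu(x)&=h_i(x)+g(x)+\lambda\int u_i((x-y)^+)\,dF(y),\qquad i=1,2,\\
\mathcal I_0u&=h_0(b)+g(b)+\lambda\int \bar u((b-y)^+)\,dF(y).
\end{aligned}
$$
Until the first demand, a strategy is a deterministic *schedule*. It consists of levels $x=x_0\le x_1\le\dots\le x_m\le x_{m+1}=b$ and alternating phases $i=i_0,\dots,i_m$. Coinciding levels are understood as limits. Let $t(z)$ be the time at which the schedule reaches $z$, and put $e(z)=e^{-(\lambda+q)t(z)}$. Define $(\mathcal Tu)_i(x)$ as the infimum over schedules of
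$$
\sum_{k=0}^m\int_{x_k}^{x_{k+1}}\frac{e(z)\,\mathcal I_{i_k}u(z)}{\sigma_{i_k}}\,dz+\sum_{k=1}^m e(x_k)K_{i_{k-1}i_k}+e(b)\Big(K_{i_m0}+\frac{\mathcal I_0u}{\lambda+q}\Big).\tag{2}
$$
The operator $\mathcal T$ is a contraction in the supremum norm, with ratio $\lambda/(\lambda+q)$. The dynamic programming principle at the first demand (see [2, Section 4] and [5]) states that $V=(V_1,V_2)$ satisfies
$$V=\mathcal TV,\qquad (\lambda+q)V_0(b)=\mathcal I_0V.$$

**Proposition 1.** *For $\{i,j\}=\{1,2\}$, the function $V_i$ extends to $[0,b]$ with Lipschitz constant at most $C$, and $\mathcal I_iV$ has total variation at most $C$. Moreover,*
$$V_i(b)=V_0(b)+\min\{K_{i0},\,K_{ij}+K_{j0}\}.\tag{3}$$

*Proof.* By contraction, $|V|\le C$. Let $|u|\le C$. The terms of (2) that involve $\mathcal I$ have a sum bounded by $C$. The switching costs are at least
$$\lfloor m/2\rfloor\, e^{-(\lambda+q)b/\sigma_2}(K_{12}+K_{21}).$$
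So only schedules with $m\le C$ matter, and for these (2) is $C$-Lipschitz in $(x_0,\dots,x_m)$. Hence the infimum is attained.

A schedule from $x$ gives one from $x'$ on replacing each $x_k$, $k\geq1$, by $\max(x_k,x')$. Thus $\mathcal Tu$ is $C$-Lipschitz. Taking $u=V$ and $x=b$ gives (3). Finally, $\mathcal I_iV$ is the sum of $h_i$, the monotone function $g$ and a $C$-Lipschitz function. ∎

**Proposition 2.** *Fix a plant with rational parameters and affine $h_1,h_2,p$. Given a piecewise polynomial density and an integer $n$ in unary, $V_0(b)$ can be computed within $2^{-n}$ in polynomial space.*

*Proof.* We may replace $V$ by $\mathcal T^k0$ with $k=O(n)$. The estimates in the last proof hold uniformly for these iterates.

We evaluate $\mathcal T^k0$ at a point recursively. Run through the schedules with $m\le C$ whose switching levels lie on a grid of mesh $2^{-n'}$. Replace the integrals by Riemann–Stieltjes sums of that mesh. Obtain each required value of $\mathcal T^{k-1}0$ by a recursive call, reusing the space. The functions $F$ and $g$ can be evaluated exactly, and the exponentials to $O(n')$ bits.

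The inner integrands are Lipschitz and the outer ones have bounded variation. So each level of the recursion adds an error $O(2^{-n'})$ and multiplies the inherited error by at most $C$. Therefore $n'=O(n)$ suffices. There are $O(n)$ levels, and each uses polynomial space. ∎

## 4 Hamilton-Jacobi-Bellman equations

Write $\mathcal L_iu=\sigma_iu_i'-(\lambda+q)u_i+\mathcal I_iu$. The next statement is the almost-everywhere form of the equations in [2].

**Proposition 3.** *For $\{i,j\}=\{1,2\}$ we have $V_i\le V_j+K_{ij}$. Also $\mathcal L_iV\ge0$ a.e., with equality a.e. outside $A_{ij}^*$.*

*Proof.* An immediate switch gives the first inequality. Staying in phase $i$ from $x$ to $x'$ gives
$$V_i(x)\le\int_x^{x'}\frac{e(z)\,\mathcal I_iV(z)}{\sigma_i}\,dz+e(x')V_i(x').$$
The first switching level of an optimal schedule lies in the closed set $A_{ij}^*$. So equality holds if $[x,x']$ misses that set. Now divide by $x'-x$ and let $x'\downarrow x$. ∎

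We need the verification argument of [2] in a form that keeps the non-negative terms.

**Proposition 4.** *Let $u_1,u_2$ be Lipschitz on $[0,b]$, and let $u_0=\mathcal I_0u/(\lambda+q)$. Suppose that, for $\{i,j\}=\{1,2\}$,*
$$\mathcal L_iu\ge0\ \text{a.e.},\qquad u_i\le u_j+K_{ij},\qquad u_i(b)\le u_0+K_{i0}.$$
*Take a strategy with phase process $J_t$ and switching times $T_k$. Its cost, minus the value of $u$ at the initial state, equals*
$$\mathbb E\int_0^\infty e^{-qt}1_{\{J_t\ne0\}}\,\mathcal L_{J_t}u(X_t)\,dt+\mathbb E\sum_k e^{-qT_k}\Delta_k.\tag{4}$$
*Here $\Delta_k=K_{ij}+u_j-u_i$ for a switch from $i\neq0$ to $j$, and $\Delta_k=K_{0j}+u_j-\bar u$ for a restart in phase $j$. Both are evaluated at $X_{T_k}$ and are non-negative.*

*Proof.* In phases 1 and 2 the level rises at positive speed between demands, so it spends no time in a Lebesgue null set. Dynkin's formula therefore applies to $e^{-qt}u_{J_t}(X_t)$.

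Add to this process the cost accumulated up to time $t$. Apart from a martingale, the sum has drift $e^{-qt}\mathcal L_iu$ in phase $i\ne0$, drift $e^{-qt}(\mathcal I_0u-(\lambda+q)u_0)=0$ in phase 0, and jumps $e^{-qT_k}\Delta_k$. Take expectations and let $t\to\infty$, using the boundedness of $u$ and monotone convergence. ∎

By Propositions 1 and 3, formula (4) applies to $u=V$. It then gives the *loss* of the strategy.

## 5 Finite Band Strategies

Let $D=V_1-V_2$. Then $-K_{21}\le D\le K_{12}$, and $A_{21}^*$ and $A_{12}^*$ are the sets where $D$ equals the lower and the upper bound, respectively. The following count is similar to the one behind approximation by linear splines with free knots [6].

**Lemma 5.** *Let $-K_{21}\le y<y+\varepsilon\le K_{12}$. At most $1+C\varepsilon^{-1/2}$ components of $\{D<y+\varepsilon\}$ meet $\{D\le y\}$. The same bound holds for the components of $\{D>y\}$ that meet $\{D\ge y+\varepsilon\}$.*

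*Proof.* Put $\psi_i=((\lambda+q)V_i-\mathcal I_iV)/\sigma_i$ and $\psi=\psi_1-\psi_2$. By Proposition 1, $\psi$ has variation at most $C$. By Proposition 3, $D'=\psi$ a.e. on $\{y<D<y+\varepsilon\}$.

Suppose there are $n+1$ components of either kind. Then there are $n$ non-overlapping intervals, of lengths $\ell_k$, in each of which $D$ crosses the strip $(y,y+\varepsilon)$ in both directions. On the $k$-th interval, $\psi$ takes a value at least $\varepsilon/\ell_k$ and a value at most $-\varepsilon/\ell_k$. By the Cauchy–Schwarz inequality,
$$C\ge\sum_k 2\varepsilon/\ell_k\ge2\varepsilon n^2/b.\qquad∎$$

**Theorem 6.** *For every $N\ge1$ there is a band strategy with at most $N$ bands whose loss is at most $C/N^2$ from every initial state. Each of its three sets is a union of at most $N$ intervals. The constant depends only on the plant and a bound for $\mathbb E\,p(Y)$. If $p$ is affine, it depends only on the plant.*

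*Proof.* Let $0<4\varepsilon\le K_{12}+K_{21}$. Let $B(y)$ be the closure of the union of those components of $\{D<y+\varepsilon\}$ in $[0,b]$ that meet $\{D\le y\}$. Then
$$\{D\le y\}\subset B(y)\subset\{D\le y+\varepsilon\}.$$
A restart in phase 1 is optimal exactly when $D\le c$, where $c=K_{02}-K_{01}\in[-K_{21},K_{12}]$. Choose $c'\in[-K_{21}+\varepsilon,K_{12}-3\varepsilon]$ with $|c'-c|\le3\varepsilon$.

Put $A_{21}=B(-K_{21})$ and $C_1=B(c')$. Let $A_{12}$ be the closure of the union of the components of $\{D>K_{12}-\varepsilon\}$ that meet $\{D=K_{12}\}$. Restricted to $[0,b)$, these sets form a band strategy. By Lemma 5 they consist of at most $C\varepsilon^{-1/2}$ intervals.

We apply (4) with $u=V$. The integral vanishes because $A_{ij}\supset A_{ij}^*$. Every restart and every switch between phases 1 and 2 has $\Delta_k\le4\varepsilon$. By (3), a shutdown from phase $i$ has $\Delta_k>0$ only if $V_i(b)=V_j(b)+K_{ij}$. In that case $A_{ij}$ contains a left neighbourhood of $b$, so such a shutdown never occurs.

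Between two demands the level increases. During this time, $D$ must change by at least $(K_{12}+K_{21})/2$ from one change of production rate to the next. Since $D$ is $C$-Lipschitz, there are at most $C$ switches between two demands. The loss is thus at most $C\varepsilon(1+\lambda/q)$.

For $N\ge C$, take $\varepsilon$ to be a suitable multiple of $N^{-2}$. For the remaining $N$, use $(\emptyset,\emptyset,[0,b))$, whose loss is at most $C$. ∎

## 6 The value functions of the test plant

From now on the plant is (1), and the constants in $O(\cdot)$ are absolute. The demand density will have two tasks. Its values on $[\frac12,1]$ prescribe the slope of $V_1$. Its values near $0$ determine how bands create new bands above them.

### 6.1 Preliminaries

We work on $[0,1]$, with convolution $(\varphi*\psi)(x)=\int_0^x\varphi(x-y)\psi(y)\,dy$, unit $\delta$ and supremum norm $\|\cdot\|$. Thus $1*\varphi$ is the primitive of $\varphi$, and $\|\varphi*\psi\|\le\|\varphi\|\|\psi\|$. Define
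$$\Omega(x)=\tfrac x2e^{x/2},\qquad W=\Omega',\qquad \mathcal M\varphi=2\varphi-2(1*\varphi)+\tfrac12(1*1*\varphi).$$
The function $W$ is the scale function of phase 1 for demand uniform on $[0,2]$. Since $2\Omega''-2\Omega'+\frac12\Omega=0$ and $W(0)=\frac12$, we have $\mathcal MW=1$.

For Lipschitz $\varphi$ with $\varphi(0)=0$, let
$$\mathcal B\varphi=2\varphi'-2\varphi+\tfrac12(1*\varphi).$$
Then $1*\mathcal B\varphi=\mathcal M\varphi$. As $\mathcal M$ commutes with convolution, it follows that
$$W*\mathcal B\varphi=\varphi.\tag{5}$$

For continuous $s$, let
$$\mathcal Rs(x)=\max_{x\le y\le1}\int_x^ye^{-2(z-x)}s(z)\,dz .$$
The function $D=\mathcal Rs$ is Lipschitz and non-negative, and $D(1)=0$. On $\{D>0\}$ it satisfies $D'-2D+s=0$. Almost everywhere on $\{D=0\}$ we have $D'=0$ and $s\le0$. Also $\|\mathcal Rs-\mathcal R\tilde s\|\le\frac12\|s-\tilde s\|$.

### 6.2 Reduction to a stopping problem

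Let $f\le2$ be a demand density. On $[0,1]$, put $\kappa=f-\frac12$ and $\Gamma=W*\kappa$. Assume $\|\Gamma\|\le1/20$, and define
$$\varphi=100\big(\delta-(\delta+\Gamma)^{-1}\big),\qquad Z=(\delta+\Gamma)^{-1}*W,\qquad\rho_t=\varphi-1+tZ\quad(t\in\mathbb R).\tag{6}$$
The inverse is given by the Neumann series. We have $\frac12\le W\le\frac54$, $W(1)>\frac65$ and $\|Z-W\|<0.07$. Hence
$$0<Z<2,\qquad Z(1)>1.$$
By contraction, the equation
$$D_t=\mathcal R(\rho_t+f*D_t)\tag{7}$$
has a unique continuous solution, which depends continuously on $t$.

**Proposition 7.** *Suppose that $D_t(0)=0$, $D_t<1$ and*
$$2\varphi(1)+2tZ(1)+(f*D_t)(1)=0.\tag{8}$$
*Then*
$$V_1(x)=100+\mu+t+\int_0^x\rho_t,\qquad V_2=V_1-D_t,\qquad V_0(1)=V_1(1).$$
*In particular $A_{21}^*=\{D_t=0\}$. The band strategy with $A_{12}=\emptyset$ and $A_{21}=C_1=\{D_t=0\}$ is optimal. Almost everywhere on $\{D_t=0\}$ we have $\mathcal L_2V=-s$, where $s=\rho_t+f*D_t$.*

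*Proof.* Call the proposed values $u_1,u_2,u_0$, and put $\phi=\rho_t+1$. By (6),
$$\phi+\Gamma*\phi=100\,\Gamma+tW.$$
Using $\mathbb E(Y-x)^+-\mathbb E(x-Y)^+=\mu-x$ and $F(x)=x/2+(1*\kappa)(x)$, we get
$$\mathcal L_1u=\mathcal M\phi+1*\kappa*\phi-100(1*\kappa)-t=\mathcal M(\phi+\Gamma*\phi-100\,\Gamma-tW)=0 .$$
Since $D_t(0)=0$, it follows that $\mathcal L_2u=-(D_t'-2D_t+s)$. This is $0$ on $\{D_t>0\}$, and it equals $-s\ge0$ a.e. on $\{D_t=0\}$.

Next, $\bar u=u_2$, so
$$\mathcal I_0u=\mathcal I_1u(1)-2-(f*D_t)(1).$$
From $\mathcal L_1u(1)=0$ we get $\mathcal I_1u(1)=2u_0-2\rho_t(1)$. Thus (8) says that $\mathcal I_0u=2u_0$.

The other hypotheses of Proposition 4 follow from $0\le D_t<1$ and $D_t(1)=0$. So every strategy costs at least $u$. For the stated band strategy, all terms in (4) vanish. ∎

### 6.3 Pulses

We shall make $D_t$ a sum of narrow triangular pulses. On $[-2,2]$ let
$$s_*(\xi)=4\cdot1_{\{|\xi|\le1\}}-3,\qquad D_*(\xi)=\max_{\xi\le\xi'\le2}\int_\xi^{\xi'}s_*=\big(\min\{1-\xi,\,5+3\xi\}\big)^+ .$$
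Note that $\int D_*=8/3$, and that $D_*\ge1$ on $[-1,0]$.

**Lemma 8.** *Let $s$ be continuous. Consider finitely many disjoint windows $[c-2w,c+2w]\subset(0,1)$, each with its own parameters $c$, $w$, $a>0$ and $\theta\ge w$, where $\theta$ is below a small absolute constant. Suppose that $s\le0$ outside the intervals $[c-1.1w,c+1.1w]$, and that for each window*
$$\int_{-2}^2\big|s(c+w\xi)/a-s_*(\xi)\big|\,d\xi\le\theta .$$
*Then $\mathcal Rs=0$ outside the windows, and in each window*
$$\mathcal Rs(c+w\xi)=aw\,\big(D_*(\xi)+O(\theta)\big).$$

*Proof.* If $\mathcal Rs(y)=0$ and $x\le y$, the maximum defining $\mathcal Rs(x)$ can be restricted to $[x,y]$. We move leftwards from $\mathcal Rs(1)=0$. Between windows $s\le0$, so $\mathcal Rs$ stays zero.

In a window, the discounted integral of $s$ from $c+w\xi$ to $c+w\xi'$ equals $aw\big(\int_\xi^{\xi'}s_*+O(\theta)\big)$. Maximizing over $\xi'$ gives the estimate.

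For $\xi=-2$, the integral is non-positive if $\xi'\le-1.1$. Otherwise it is at most $aw(-1+O(\theta))<0$. So $\mathcal Rs$ vanishes at the left end of the window, and we can continue. ∎

A strategy with few bands must mishandle many pulses.

**Lemma 9.** *In the setting of Proposition 7, let $a>0$ and $0<w\le1/20$. Suppose there are $n$ disjoint intervals $[c-w,c+3w]\subset(0,1)$ such that:*

- *$D_t(x)\ge aw/2$ and $f(1-x)=\frac12$ for $x\in[c-w,c]$;*
- *$D_t=0$ and $s\le-a$ on $[c+2w,c+3w]$.*

*Then every band strategy $\mathcal A$ with at most $n/4$ bands satisfies*
$$V_0^{\mathcal A}(1)-V_0(1)\ge naw^2/16 .$$

*Proof.* The sets $A_{12}$ and $A_{21}$ are closed and disjoint. So each boundary point of $A_{21}$ in $(0,1)$ is an endpoint of a band, and there are at most $n/2$ such points. Hence at least $n/2$ of the intervals are either contained in $A_{21}$ or disjoint from it. Fix one of them.

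The first demand leaves the level in $[c-w,c]$ with discounted probability $w/4$. If the machine then restarts in phase 1, the term $\Delta_1$ in (4) is $D_t\ge aw/2$.

If it restarts in phase 2, the level is outside $C_1\supset A_{21}$. The whole interval then misses $A_{21}$, and the machine crosses it in phase 2 unless a demand arrives. Discounted to the restart, this contributes at least $e^{-8w}aw\ge aw/2$ to the integral in (4).

Summing over the intervals gives $(n/2)(w/4)(aw/2)$. ∎

### 6.4 Densities that run a program

A *shift program* is a list of finitely supported masks $\omega_1,\dots,\omega_d:\mathbb Z\to\{0,1,2\}$, where $d\geq1$ and the supports are written in binary. It generates the sets $S_0=\{0\}$ and
$$S_j=\Big\{n\in\mathbb Z:\ \sum_{n'\in S_{j-1}}\omega_j(n-n')=2\Big\}.$$
We require that these sums never exceed 2. Let $M$ be an integer such that $[-M,M]$ contains all the supports and all the sets $S_j$. For instance, take one plus the sum of the radii of the supports.

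Each element of $S_j$ will be represented by a pulse. To keep unrelated pulses from interacting, we must prescribe the density on two short intervals. The next lemma localizes the effect of this on $\Gamma$.

**Lemma 10.** *Let $0<\eta<\varepsilon$ be small rationals, and let $J=[y,y+\varepsilon^2]$ with rational $y\in[0,0.45]$. Let $\beta$ be a rational step function supported in $J$, with $|\beta|\le2$. There is a Lipschitz piecewise polynomial $G$, supported in $[y,y+2\varepsilon]$, such that $G(y)=0$, $\int G=0$, $\|G\|=O(\varepsilon^2)$ and*
$$\mathcal BG=\begin{cases}\beta+O(\eta)&\text{on }J,\\ O(\varepsilon)&\text{on }[y,y+2\varepsilon]\setminus J,\\0&\text{elsewhere.}\end{cases}$$
*It has $O(1)$ more pieces than $\beta$ and degree $O(\log(1/\eta))$, and it is computable in polynomial time.*

*Proof.* Let $\tilde\Omega$ be a Taylor polynomial of $\Omega$ at $0$, of degree $O(\log(1/\eta))$, that approximates $\Omega$ and its first two derivatives within $\eta$. Put $\Phi=\tilde\Omega*\beta$. Since $\tilde\Omega(0)=0$ and $\tilde\Omega'(0)=\frac12$,
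$$2\Phi''-2\Phi'+\tfrac12\Phi=\beta+O(\eta).$$
On $[y,y+2\varepsilon]$ we have $\Phi=O(\varepsilon^3)$ and $\Phi'=O(\varepsilon^2)$.

Let $\chi$ be the $C^1$ function that equals 1 up to $y+\varepsilon$, equals 0 from $y+2\varepsilon$ on, and is cubic in between. Put $G=(\chi\Phi)'$. Then
$$\mathcal BG=\chi\,(\beta+O(\eta))+4\chi'\Phi'+2\chi''\Phi-2\chi'\Phi .$$
The claims follow from $\chi'=O(\varepsilon^{-1})$ and $\chi''=O(\varepsilon^{-2})$. ∎

Call a continuous piecewise linear function $r$ a *profile* if $|r|\le1$, $|r'|\le11$, and $r=-1$ outside $(\frac12,\frac7{10})$. On $[0,1]$, every profile satisfies
$$(r+1)*(r+1)=0,\qquad|\mathcal B(r+1)|\le27.\tag{9}$$

**Proposition 11.** *From a shift program and $M$, one can compute in polynomial time a piecewise polynomial density $f\le2$ on $[0,2]$, and positive rationals $\varepsilon,v,\gamma$, with the following properties.*

*(a) For integers $|n|\le M$, the level $\frac35+n\varepsilon^4$ lies in $A_{21}^*$ if and only if $n\notin S_d$.*

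*(b) If $S_d=\emptyset$, then $V_0(1)\ge v-\gamma$. Otherwise $V_0(1)\le v-2\gamma$.*

*(c) An optimal band strategy exists. If $S_d\ne\emptyset$, every band strategy $\mathcal A$ with $V_0^{\mathcal A}(1)=V_0(1)$ has more than $|S_d|/4$ bands.*

*The density has $O\big((d+\sum_j|\operatorname{supp}\omega_j|)^3\big)$ pieces.*

*Proof.* **First step: scales and profile.** Let $\varepsilon=1/(\Lambda^dM)$, where $\Lambda$ is a sufficiently large absolute integer. For $0\le j\le d$ put
$$z_j=\tfrac35-10(2^{d-j}-1)\varepsilon^3,\qquad x_{j,n}=z_j+n\varepsilon^4,\qquad w_j=\varepsilon^{5+d-j},$$
$$a_0=\varepsilon w_0,\qquad a_{j+1}=\tfrac43a_jw_j^2,\qquad\eta=\varepsilon a_{d+1}.$$
The *windows of layer $j$* are the intervals $[x_{j,n}-2w_j,\,x_{j,n}+2w_j]$ with $n\in S_j$. They lie within $\varepsilon^3/4$ of $z_j$. Note that
$$\log(1/\eta)=O\big(d^2\log(1/\varepsilon)\big)=O\big(\log^3(1/\varepsilon)\big).\tag{10}$$

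Let $r=-3a_j$ on $[z_j-\varepsilon^3,z_j+\varepsilon^3]$, let $r=-\varepsilon^3$ at $z_j\pm2\varepsilon^3$, and let $r=-1$ outside $(\frac12,\frac7{10})$. Interpolate linearly. Then add a trapezoid that equals $4a_0$ for $|x-z_0|\le w_0$ and vanishes for $|x-z_0|\ge(1+\varepsilon)w_0$. The result, still called $r$, is a profile.

**Second step: the density.** On $J_0=[0,\varepsilon^2]$ we prescribe a sum of disjoint boxes,
$$f(y)=\sum_{j=1}^d\sum_{o\in\mathbb Z}\omega_j(o)\,1_{\{|y-(z_j-z_{j-1})-o\varepsilon^4|\le w_j\}}.\tag{11}$$
On $J_1=[\frac25+2\varepsilon^3,\ \frac25+2\varepsilon^3+\varepsilon^2]$ we prescribe $f=0$. Apply Lemma 10 with $\beta=f-\frac12$ on each of these intervals, obtaining $G_0$ and $G_1$. Put
$$G=G_0+G_1,\qquad\Gamma^\circ=G+\tfrac1{100}(\delta+G)*(\delta+G)*(r+1).$$
On the rest of $[0,1]$, define $f=\frac12+\mathcal B\Gamma^\circ$. The second term of $\Gamma^\circ$ differs from $(r+1)/100$ by $O(\varepsilon^2)$, and so do their derivatives. By (9) and Lemma 10, these values of $f$ therefore lie in $[0.2,0.8]$. Thus $\int_0^1f<1$, and we spread the remaining mass uniformly on $(1,2]$. Note that $f=\frac12$ within $\varepsilon^3$ of $\frac25$.

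The definition of $\Gamma^\circ$ convolves at most three piecewise polynomials at a time. This gives the bound on the number of pieces and, with (10), the polynomial running time.

**Third step: the slope of $V_1$.** By (5) and Lemma 10, $\Gamma=\Gamma^\circ+O(\eta)$. In particular $\|\Gamma\|\le1/20$. Multiplying out and using (9) shows that
$$(\delta+\Gamma^\circ)^{-1}=(\delta+G)^{-1}-\tfrac1{100}(r+1).$$
Hence
$$\varphi=r+1-100\sum_{n\ge1}(-G)^{*n}+O(\eta).$$
The series is $O(\varepsilon^2)$. Its terms with $n>1/(25\varepsilon)$ add up to $O(2^{-1/(25\varepsilon)})$, which is $O(\eta)$ by (10).

For smaller $n$, expand $G^{*n}$ into convolutions of copies of $G_0$ and $G_1$. One with $i$ factors $G_1$ has integral zero on the real line and is supported in $[0.4i,\,0.4i+0.12]$. It therefore vanishes on $[0.55,0.65]$ and at $1$, and its integral over $[0,1]$ is zero. We conclude that
$$
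\begin{gathered}
\rho_0=r+O(\varepsilon^2)\ \text{ on }[0,1],\qquad \rho_0=r+O(\eta)\ \text{ on }[0.55,0.65],\\
\varphi(1)=O(\eta),\qquad\int_0^1\rho_0=\int_0^1r+O(\eta).
\end{gathered}\tag{12}
$$

**Fourth step: the pulses.** Let $|t|\le\varepsilon^2a_d$. Put $\theta_j=C_0^{j+1}\varepsilon$ for $-1\le j\le d$, where the absolute constant $C_0\geq1$ is chosen below. If $\Lambda\ge C_0$, every $\theta_j$ is at most $C_0^2/\Lambda$. So we can make them all small by choosing $\Lambda$ after $C_0$.

Let $\mathcal P$ be the set of continuous $D\ge0$ that vanish outside the windows and satisfy
$$\Big|\int_ID-2a_{j+1}\Big|\le2a_{j+1}\theta_j\qquad\text{for each window $I$ of layer $j$.}$$
This set is closed and non-empty. We claim that $D\mapsto\mathcal R(\rho_t+f*D)$ maps it into itself. Take $D\in\mathcal P$, and write $s=\rho_t+f*D$ and $E_j=[z_j-2\varepsilon^3,z_j+2\varepsilon^3]$.

First, $f*D\le2\int D\le6(d+1)(2M+1)a_1\le\varepsilon^4$. Outside the intervals $E_j$ we have $r\le-\varepsilon^3$, and outside $[0.55,0.65]$ we have $r\le-\frac13$. By (12), $s<0$ outside the $E_j$.

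Now let $x\in E_j$, where $\rho_t=r+O(\varepsilon^2a_j)$. All windows are within $\varepsilon^2$ of $x$, so only the boxes (11) enter $(f*D)(x)$. A window of layer $i$ and a box of mask $k$ contribute only within $\varepsilon^3/2$ of $z_i+z_k-z_{k-1}$. All differences of the $z$'s are multiples of $10\varepsilon^3$. So a contribution at $x$ requires
$$2^{d-i}-2^{d-j}=2^{d-k},$$
which forces $i=j-1$ and $k=j$. In particular $f*D=0$ on $E_0$.

For $j\ge1$, the window with index $n'\in S_{j-1}$ and the box with offset $n-n'$ contribute
$$
\begin{cases}
2a_j\,\omega_j(n-n')\,(1+O(\theta_{j-1}))&\text{if }|x-x_{j,n}|\le(1-2\varepsilon)w_j,\\
0&\text{if }|x-x_{j,n}|\ge(1+2\varepsilon)w_j,
\end{cases}
$$
and an intermediate amount in between. Recall that $r\le-3a_j$ on $E_j$, with equality within $\varepsilon^3$ of $z_j$. If $n\notin S_j$, the weights $\omega_j(n-n')$ add up to at most 1, so $s<0$ near $x_{j,n}$. If $n\in S_j$, they add up to exactly 2.

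Thus the hypotheses of Lemma 8 hold in layer $j$, with $a=a_j$, $w=w_j$ and $\theta=O(\theta_{j-1})$. In layer 0 they hold because of the trapezoid. So $\mathcal Rs$ vanishes outside the windows. Its integral over a window of layer $j$ is
$$\tfrac83a_jw_j^2\,\big(1+O(\theta_{j-1})\big)=2a_{j+1}\big(1+O(\theta_{j-1})\big).$$
Taking $C_0$ larger than the last implied constant proves the claim. Consequently the fixed point $D_t$ of (7) lies in $\mathcal P$, and it has the shape given by Lemma 8. In particular $D_t(0)=0$ and $D_t<1$.

**Fifth step: the condition at full capacity.** Let $m_t$ be the integral of $D_t$ over the windows of layer $d$. Then
$$0\le m_t\le3(2M+1)a_{d+1}\le\varepsilon^8a_d.$$
If $x$ lies in a window of an earlier layer, then $1-x\in J_1$. If it lies in layer $d$, then $f(1-x)=\frac12$. So $(f*D_t)(1)=m_t/2$, and the left side of (8) is
$$2tZ(1)+m_t/2+O(\eta).$$
This continuous function of $t$ has opposite signs at $t=\pm\varepsilon^2a_d$. Take a zero between these points and apply Proposition 7. Statement (a) follows from the shape of $D_t$. Statement (c) follows from Lemma 9, applied to layer $d$.

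For (b), put $v=100+\mu+\int_0^1r$ and $\gamma=a_{d+1}/20$. By Proposition 7 and (12),
$$V_0(1)=v-\frac{m_t}{4Z(1)}\Big(1+\int_0^1Z\Big)+O(\eta).$$
If $S_d=\emptyset$, then $m_t=0$. Otherwise $m_t\ge a_{d+1}$, and so $V_0(1)\le v-a_{d+1}/8+O(\eta)$. Since $\eta=\varepsilon a_{d+1}$, statement (b) follows. ∎

## 7 Examples

### 7.1 First Example: the rate $N^{-2}$ is attained

For the test plant, define the worst-case loss
$$\ell_N=\sup_F\ \inf_{\mathcal A}\ \big(V_0^{\mathcal A}(1)-V_0(1)\big).$$
Here $F$ ranges over demand distributions with finite mean, and $\mathcal A$ over band strategies with at most $N$ bands. The cost $V_0^{\mathcal A}(b)$ is the quantity minimized in the procedure of [2].

**Theorem 12.** *There are absolute constants $c,C>0$ such that*
$$c/N^2\le\ell_N\le C/N^2\qquad\text{for all }N\ge1.$$
*The lower bound holds even if $F$ is restricted to piecewise quadratic densities on $[0,2]$ with values in $[0.2,0.8]$.*

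*Proof.* The upper bound is Theorem 6. For the lower bound, let $\theta$ be a small absolute constant, and put
$$n=4N,\qquad w=\theta/n,\qquad a=\theta w,\qquad c_k=\tfrac35+10kw.$$
Let $r=-3a$ on $[c_0,c_{n+1}]$ and $r=-1$ outside $(\frac12,\frac7{10})$, and interpolate linearly. For $1\le k\le n$, add a trapezoid that equals $4a$ for $|x-c_k|\le w$ and vanishes for $|x-c_k|\ge(1+\theta)w$. The resulting $r$ is a profile.

Put $f=\frac12+\frac1{100}\mathcal B(r+1)$ on $[0,1]$, and spread the remaining mass uniformly on $(1,2]$. By (9), $f$ has the stated form. It equals $\frac12$ on $[0,\frac12)$. By (5) and (9), $\Gamma=(r+1)/100$ and $\varphi=r+1$.

Let $|t|\le\theta a$. Consider the continuous $D\ge0$ that vanish outside the windows $[c_k-2w,c_k+2w]$, $1\le k\le n$, and have integral at most $3aw^2$ on each. For such $D$,
$$0\le f*D\le3naw^2\le\theta a,\qquad\rho_t+f*D=r+O(\theta a).$$
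By Lemma 8, this closed set is invariant under the map in (7). So it contains $D_t$, and $D_t$ has the shape given by that lemma.

The left side of (8) is now $2tZ(1)+(f*D_t)(1)$, which changes sign on $[-\theta a,\theta a]$. Proposition 7 and Lemma 9 apply at a zero. Every strategy with at most $N$ bands therefore loses at least
$$naw^2/16=\theta^4/(256N^2).\qquad∎$$

### 7.2 Second Example: few pieces force many bands

**Theorem 13.** *For every $d\ge1$ there is a piecewise polynomial density with $O(d^3)$ pieces, computable in time polynomial in $d$, with the following property. The test plant has an optimal band strategy, and every band strategy that is optimal from full capacity has more than $2^{d-2}$ bands.*

*Proof.* Let $\omega_j$ equal 2 on $\{0,2^{j-1}\}$ and 0 elsewhere. This is a shift program with $S_j=\{0,\dots,2^j-1\}$. Apply Proposition 11(c) with $M=2^d$. ∎

On these inputs, a search that adds one band at a time needs more than $2^{d-2}$ rounds.

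### 7.3 Third Example: the switching zone is a truth table

We identify a truth assignment $(y_1,\dots,y_i)$ with the integer $\sum_ky_k2^{k-1}$. Encoding formulas by operations on sets of integers goes back to Stockmeyer and Meyer [13]; see also McKenzie and Wagner [11]. Keeping each Boolean value together with its negation is the device used by Goldschlager [8]. We need a version in which each stage is a single thresholded convolution.

**Lemma 14.** *Let $\Psi$ be a prenex quantified Boolean formula with $m\ge0$ free variables. One can compute in polynomial time a shift program and positive integers $n_0,P$ such that*
$$S_d=\{n_0+Pa:\ 0\le a<2^m,\ \Psi(a)\text{ is true}\}.$$

*Proof.* We first construct a polynomially long sequence of finite sets $B_1=\{0\},B_2,\dots,B_L$, ending with the truth set of $\Psi$. Each new set is either the intersection or the *disjoint* union of two translates of earlier sets. Only the operations are written down, not the sets.

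Let the variables be $y_1,\dots,y_n$, with the free ones first and the innermost quantified one last. The doubling operations $B\mapsto B\sqcup(B+2^{k-1})$ produce the sets $U_i=\{0,\dots,2^i-1\}$. Omitting the $k$-th doubling gives the subset of $U_n$ on which $y_k=0$. Its translate by $2^{k-1}$ is its complement.

For each subformula of the quantifier-free part, we keep its truth set and the complement, $(B,\bar B)$. Negation swaps the two. The conjunction of $(B,\bar B)$ and $(B',\bar B')$ is
$$\big(B\cap B',\ \bar B\sqcup(B\cap\bar B')\big),$$
and disjunction follows by De Morgan's law.

To eliminate $y_i$ from a pair that partitions $U_i$, intersect the pair with $U_{i-1}$, once directly and once after translating by $-2^{i-1}$. This gives the pairs for $y_i=0$ and $y_i=1$. Their conjunction or disjunction realizes the quantifier. The sequence is now complete.

We turn it into a shift program with $d=L+1$. Layer $j\le L$ holds four copies of each of $B_1,\dots,B_j$, and layer $d$ holds one copy of $B_L$. Give the copies in all layers distinct labels $3^0,\dots,3^{Q-1}$, and let $P=3^Q$. Write $B[\alpha]$ for the set held under label $\alpha$. We arrange that
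$$S_j=\bigcup_{\alpha\text{ in layer }j}\big(\alpha+P\,B[\alpha]\big).\tag{13}$$
For $j=1$, let $\omega_1$ equal 2 at the four labels of that layer and 0 elsewhere.

Let $j\ge2$, and let $\alpha'$ be a label in layer $j$. There is a list of translates $B[\alpha]+e$, with *distinct* labels $\alpha$ from layer $j-1$, that covers each point of $B[\alpha']$ twice and every other integer at most once. For an intersection, use one copy of each operand. For a disjoint union, use two copies of each. Treat a set that is carried over as $B\cap B$. Let $\omega_j$ be the indicator of all the resulting numbers $\alpha'-\alpha+Pe$.

Such an offset sends the points of $S_{j-1}$ with label $\alpha''$ into the residue class $\alpha''-\alpha+\alpha'$ modulo $P$. Balanced ternary expansions with $Q$ digits are unique modulo $P$. So if $\alpha''\ne\alpha$, this class is not a label, and it determines the triple $(\alpha'',\alpha,\alpha')$. Only one offset reaches it, so each of its points receives weight at most 1.

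If $\alpha''=\alpha$, the class is $\alpha'$. The weight at $\alpha'+Pa$ is then the number of translates in the list that cover $a$. Hence no weight exceeds 2, and (13) holds. Take $n_0$ to be the label in layer $d$. ∎

**Theorem 15.** *Consider the test plant (1), with a piecewise polynomial demand density as input.*

*(i) From a prenex quantified Boolean formula $\Psi$ with $m$ free variables, one can compute in polynomial time a density and positive rationals $x_0,\zeta$ such that, for integers $0\le a<2^m$,*
$$x_0+a\zeta\in A_{21}^*\iff\Psi(a)\text{ is true}.$$
*In particular, it is PSPACE-hard to decide whether switching to the fast rate is optimal at a given rational level.*

*(ii) Given a density and rationals $v$ and $\gamma>0$ in binary, the promise problem of distinguishing $V_0(1)\le v-2\gamma$ from $V_0(1)\ge v-\gamma$ is PSPACE-complete.*

*Both hardness statements hold for densities that are supported in $[0,2]$ and bounded by $2$.*

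*Proof.* For (i), apply Lemma 14 to the negation of $\Psi$. Then apply Proposition 11(a), enlarging $M$ so that $M\ge n_0+2^mP$. Take $x_0=\frac35+n_0\varepsilon^4$ and $\zeta=P\varepsilon^4$. Hardness follows from the case $m=0$, because deciding the truth of a closed quantified Boolean formula is PSPACE-complete [13].

For (ii), hardness follows from Lemma 14 with $m=0$ and Proposition 11(b). Membership in PSPACE is Proposition 2. ∎
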